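\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{Counting a hidden set with unequal failure rates:\\ lower bounds and the value of timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a hidden finite set can be estimated from the times at which its units fail and become visible. When all units have the same known exponential rate, only the number of failures matters, and slightly more than linearly many repetitions recover the size exactly. We determine what is possible when the rates are unequal and unknown. Suppose there are at most $M$ anonymous units with rates in a known interval $[a,b]$, $0<a<b$, and each independent repetition is watched up to a fixed time. Let $k^*$ be the number of repetitions needed to recover the size in the worst case, and let $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. With exact failure times, $k^*=M^{(2/\log\rho)\log\log M+O(1)}$, and with polynomially many repetitions no estimator has worst-case error below $M^{1-o(1)}$. If failures are only counted at inspection times common to all repetitions, $k^*$ depends on the arithmetic of these times. For a fixed schedule that has rank $r$ over the rationals and satisfies a mild Diophantine condition, $\log k^*$ has order $(\log M)^{1+1/r}$, and we find the constant for $r\ge2$. Thus two inspections, at times $1$ and $\sqrt2$, are asymptotically better than any fixed number of equally spaced ones. We also find $\log k^*$ to first order for the best schedule of $J$ inspections, uniformly in $J\ge2$.
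\end{abstract}

\section{Introduction}

Many hidden sets reveal their members one at a time. A software fault is noticed when it causes a failure, and a covert plot when it is carried out \citep{jelinski,kaplan}. The basic model gives each of $N$ units an exponential waiting time and records the events that occur before a time $T$ \citep{jelinski,marcus}. \citet{cheng} include this model in their study of the large-sample behavior of size estimators. They allow the experiment to be repeated on the same units, and they call an estimator consistent when its absolute error vanishes, which amounts to recovering $N$ exactly. For a known common rate they show that the event times add nothing to the event count. The problem is then that of a binomial $N$ with known success probability \citep{dahiya}. For fixed $T$, the moment estimator from $k$ repetitions has variance $O(N/k)$. Its error is therefore bounded when $k$ is proportional to $N$, and it is consistent when $k/N\to\infty$.

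Several lines of work remove the assumption of a known common rate. For a common but unknown parameter, \citet{schmidt} study the posterior for a binomial $N$, and \citet{berchenko} shows that in a single sequence of waiting times the finiteness of the population becomes visible after about $N^{2/3}$ events. Unequal rates give the exponential order statistic models of \citet{miller}. In capture-recapture and species problems, unrestricted heterogeneity obstructs estimation of the size \citep{link,mao}, and a lower bound on the individual probabilities makes it possible again \citep{wu}. With unequal rates, the number of failures by a given time has a Poisson binomial law. Exponential lower bounds are known for estimating the individual parameters of such a law when the number of trials is given \citep{dks}. They persist when one may sample from powers of the law, which correspond to survivor counts at integer times \citep{fotakis}. We know of no earlier bounds on the number of repetitions needed to recover $N$ from exact or grouped waiting times with unequal rates.

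Our methods have several precedents. Chebyshev estimators and moment-matching lower bounds are used for support size by \citet{wu}. Poisson binomial laws with matching moments are known to be close \citep{roos,dp}, and we use an orthogonal expansion of the kind employed by \citet{roos} and, for general permutation mixtures, by \citet{han}. In array processing, higher-order cumulants are used to create virtual sensors at sums and differences of the physical positions \citep{dogan,pal}. Our estimator for grouped data applies that principle to time. The main work here is to prove that no estimator improves on it to first order. To do so we construct sets of sizes $M-1$ and $M$ whose mean failure curves agree exactly at any prescribed list of about $\log M/\log\rho$ times, provided these times are $o(\log M)$.

In this paper the rates are arbitrary points of a known interval. We first treat exact failure times, where we find the required number of repetitions up to a polynomial factor. It is superpolynomial unless $T$ is at least of order $\log M$. We then treat counts taken on a fixed inspection schedule, where the answer depends on how many distinct sums the inspection times generate. Finally we optimize the schedule for a given number of inspections. In contrast to the homogeneous model, timing matters a great deal: the logarithm of the required number of repetitions falls from order $(\log M)^2$ for a single count to order $\log M\log\log M$ for exact times. All proofs are in the appendices.

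\section{Setting and notation}

\subsection{Hidden sets and observations}

Fix $0<a<b<\infty$. A \emph{population} of size $N$ is a list of rates $\lambda_1,\dots,\lambda_N\in[a,b]$. In one \emph{repetition}, unit $i$ fails at a time $\tau_i\sim\text{Exponential}(\lambda_i)$, independently of the other units. We observe $k$ independent repetitions with the same rates. Units carry no labels, so failures cannot be linked across repetitions. Let
\[
Z(t)=\#\{i:\tau_i\le t\},\qquad \mu(t)=\E Z(t)=\sum_{i=1}^N\bigl(1-e^{-\lambda_it}\bigr).
\]

\begin{definition}[Observation schemes]
With \emph{exact times}, each repetition reveals $Z(t)$ for all $t\le T$. With a \emph{schedule} $0<t_1<\dots<t_J\le T$, each repetition reveals only $Z(t_1),\dots,Z(t_J)$. The schedule is the same in every repetition.
\end{definition}

\subsection{Asymptotic regime and statistical properties}

If the population is fixed and $k\to\infty$, as in the infill regime of \citep{cheng}, the largest observed count is consistent. The question is how quickly $k$ must grow with the population. Let $M$ be a known upper bound on $N$. Estimators may depend on $a$, $b$, $M$ and the observation scheme.

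\begin{definition}[Worst-case error and required repetitions]
Let $\Delta^*(M,k)$ be the least integer $\Delta\ge0$ for which some estimator based on $k$ repetitions satisfies $\P(|\wh N-N|\le\Delta)\ge2/3$ for every population of size $N\le M$. Let $k^*=k^*(M)$ be the least $k$ with $\Delta^*(M,k)=0$.
\end{definition}

If $k/k^*\to\infty$, the median of independent estimates is consistent in the sense of \citep{cheng}, uniformly over populations. If $k<k^*$, no estimator is uniformly consistent, since rounding it would recover $N$. Each of our lower bounds on $k^*$ comes from just two populations, of sizes $M-1$ and $M$.

Limits are taken as $M\to\infty$, and logarithms are natural. We write
\[
\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad L=\frac{\log M}{\log\rho}.
\]
The horizon $T$ is fixed except in Theorem~\ref{thm:exact}. Implied constants and the letter $C$ may depend on the quantities that are held fixed.

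\section{Exact waiting times}

\subsection{Exact recovery}

Since $N=\mu(\infty)$, estimating $N$ is a problem of extrapolation. Let $S$ be a finite set of times, and let $F(x)=\sum_{s\in S}c_se^{-sx}$ satisfy $F(0)=1$. Then
\begin{equation}\label{eq:extrap}
\sum_{s\in S}c_s\,\mu(s)=N-\sum_{i=1}^NF(\lambda_i).
\end{equation}
For any $D+1$ times, Lemma~\ref{lem:weights} supplies weights with $|F|\le2\rho^{-D}$ on $[a,b]$. Thus about $L$ values of $\mu$ determine $N$. All our estimators have the form
\begin{equation}\label{eq:est}
\wh N=\sum_{s\in S}c_s\,\wh\mu(s),
\end{equation}
rounded to the nearest integer. With exact times we take $S$ equally spaced in $[0,T]$, and $\wh\mu(s)$ is a sample mean of $Z(s)$.

If $T\ge(1+\varepsilon)a^{-1}\log M$, one repetition shows every unit with probability at least $1-M^{-\varepsilon}$. This covers the outfill regime of \citep{cheng} for waiting times, in which $T$ is proportional to the size. The next theorem gives the price of a shorter horizon.

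\begin{theorem}\label{thm:exact}
Fix $T_0>0$. With exact times, uniformly for $T_0\le T\le\log M$,
\[
\log k^*=2L\log\Bigl(\frac{\log M}{T}\Bigr)+O(\log M).
\]
In particular, $k^*=M^{(2/\log\rho)\log\log M+O(1)}$ for fixed $T$. The upper bound is attained by an estimator that uses one count from each repetition, taken at a time that varies between repetitions.
\end{theorem}

In this range of $T$, therefore, polynomially many repetitions suffice if and only if $T/\log M$ is bounded away from zero. The lower bound applies to every way of inspecting the process during $[0,T]$, adaptive or not, because the exact times determine all such observations.

\subsection{Polynomially many repetitions}

The difficulty is not confined to exact recovery. With a known common rate, $k\asymp M$ repetitions give error $O(1)$. With unequal rates, no polynomial number of repetitions gives worst-case error $M^{0.99}$.

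\begin{theorem}\label{thm:error}
Fix $T>0$ and $A>0$. With exact times, uniformly for $1\le k\le M^A$,
\[
\log\frac{M}{\Delta^*(M,k)}=(1+o(1))\,\frac{\log\rho}{2}\cdot\frac{\log(kM)}{\log\log M}.
\]
\end{theorem}

\section{Grouped waiting times}

\subsection{Estimating the mean curve at unobserved times}

On a schedule, sample means give only $J$ values of $\mu$. Further values are carried by the dependence between the counts. Let
\[
S_j=\{\nu_1t_1+\dots+\nu_Jt_J:\ \nu\in\mathbb Z_{\ge0}^J,\ \nu_1+\dots+\nu_J\le j\}.
\]
Write a nonzero $s\in S_j$ as $u_1+\dots+u_m$, where $m\le j$ and each $u_l$ is an inspection time. For $w\in\mathbb C^m$, put
\[
Y_i(w)=1+\sum_{l=1}^mw_l\mathbf 1\{\tau_i\le u_l\}.
\]
The product $\prod_iY_i(w)$ can be computed from the counts, since units that have not failed contribute the factor $1$. Its mean is
\[
G(w)=\prod_{i=1}^N\Bigl(1+\sum_{l=1}^mw_l(1-e^{-\lambda_iu_l})\Bigr).
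\]
For nonempty $B\subseteq\{1,\dots,m\}$, let $[w^B]$ extract the Taylor coefficient of $\prod_{l\in B}w_l$. Then
\[
[w^B]\log G=(-1)^{|B|-1}(|B|-1)!\sum_{i=1}^N\prod_{l\in B}(1-e^{-\lambda_iu_l}),
\]
and inclusion-exclusion gives
\begin{equation}\label{eq:cumulant}
\mu(s)=\sum_{B\ne\emptyset}\frac{[w^B]\log G}{(|B|-1)!}.
\end{equation}
We define $\wh\mu(s)$ by replacing $G$ in \eqref{eq:cumulant} with $\wh G$, the average of $\prod_iY_i(w)$ over the repetitions, and we set $\wh\mu(0)=0$. Since $\wh G(0)=1$, this is well defined. It is a combination of sample factorial cumulants of order at most $j$.

Estimating cumulants of order $j$ to constant accuracy takes about $M^j$ repetitions, and \eqref{eq:est} needs about $L$ distinct times. The relevant order is therefore the first $j$ for which $|S_j|$ reaches $L$.

\subsection{A fixed schedule}

The additive group generated by $t_1,\dots,t_J$ is isomorphic to $\mathbb Z^r$, where $r$ is the \emph{rank} of the times over $\mathbb Q$. Let $V$ be the volume in $\mathbb R^r$ of the convex hull of the images of $0,t_1,\dots,t_J$ under such an isomorphism. It does not depend on the isomorphism. Rationally independent times have $r=J$ and $V=1/J!$.

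Call a schedule \emph{separated} if distinct elements of $S_j$ differ by at least $e^{-o(j)}$ as $j\to\infty$. Almost every schedule is separated, by the Borel--Cantelli lemma. So is every schedule whose ratios $t_l/t_1$ are algebraic, by Liouville's inequality. In both cases the gaps are at least a negative power of $j$.

\begin{theorem}\label{thm:fixed}
Fix a schedule of rank $r$ and volume $V$.
\begin{enumerate}
\item[(a)] If $r\ge2$, then
\[
\log k^*\ge(1+o(1))\,\frac{(\log M)^{1+1/r}}{(V\log\rho)^{1/r}},
\]
with equality if the schedule is separated.
\item[(b)] If $r=1$, then $\log k^*\asymp(\log M)^2$.
\item[(c)] Separation cannot be omitted from the equality in (a). For each $J\ge2$ there are schedules of $J$ rationally independent times with $\log k^*\ge(\log M)^2/\log\log M$ for infinitely many $M$.
\end{enumerate}
\end{theorem}

Part (b) is included for comparison, and is the case nearest to moment matching for Poisson binomial laws \citep{roos,dp}. It covers a single count and any fixed number of inspections at times $t,2t,\dots,Jt$. By part (a), inspections at times $1$ and $\sqrt2$ give instead
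\[
\log k^*\sim\sqrt{2/\log\rho}\;(\log M)^{3/2}.
\]
A third inspection at $1+\sqrt2$ divides this by $\sqrt2$. A third inspection at $\sqrt3$ lowers the exponent to $4/3$.

\subsection{The best schedule of a given length}

Now let the number of inspections and their times depend on $M$. Let $k_J^*$ be the minimum of $k^*$ over all schedules of $J$ times in $(0,T]$, and put
\[
j_J(x)=\min\Bigl\{j\ge0:\binom{j+J}{J}\ge x\Bigr\}.
\]

\begin{theorem}\label{thm:best}
Fix $T>0$. Uniformly in $J\ge2$,
\[
\log k_J^*=(1+o(1))\Bigl(j_J(L)+\frac{2\log\log M}{\log\rho}\Bigr)\log M.
\]
Consequently, $\log k_J^*$ is asymptotic to its value under exact times if and only if $J/\log\log M\to\infty$. For the equally spaced schedule $t_l=lT/J$, the same property requires $J\log\log M/\log M\to\infty$.
\end{theorem}

The first term is the cost of estimating cumulants of order $j_J(L)$. The second is the cost of the large weights in \eqref{eq:est}. The lower bound shows that every estimator pays the sum of the two.

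\section{Discussion}

With a known common rate, every schedule that ends at $T$ is as informative about $N$ as the exact times \citep{cheng}. Table~\ref{tab:summary} shows how far these schemes separate when the rates are unequal.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Observation in each repetition & $\log k^*$\\
\midrule
Fixed schedule of rank 1 & $\asymp(\log M)^2$\\
Fixed separated schedule of rank $r\ge2$ & $\sim(V\log\rho)^{-1/r}(\log M)^{1+1/r}$\\
Best schedule of $J\ge2$ times & $\sim j_J(L)\log M+2L\log\log M$\\
One count, at a time varying between repetitions & $2L\log\log M+O(\log M)$\\
Exact times & $2L\log\log M+O(\log M)$\\
\bottomrule
\end{tabular}
\caption{Repetitions needed to recover the size of a set of at most $M$ units with unknown rates in $[a,b]$, for a fixed horizon $T$.}
\label{tab:summary}
\end{table}

All the lower bounds come from one construction. A unit with rate zero never fails and is in effect absent. We raise its rate from $0$ to $a$ in many small steps. At each step a fresh group of units changes its rates slightly, so that $\mu$ stays fixed at the prescribed times. At the end the set has gained a member, and the law of the data has hardly moved. The size of the set limits the supply of fresh groups, and this limit produces the constant $\rho$.

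For study design, the results favor staggering the inspection time across repetitions. If the schedule must stay the same, they favor times with many distinct sums. These are worst-case asymptotic statements, and a particular population may be much easier to count. The estimators rely on the exponential law and on knowing $a$ and $b$. We have not determined the polynomial factor in Theorem~\ref{thm:exact}, so the exponent of $k^*$ when $T$ is a small multiple of $\log M$ remains open.

\appendix

\section{Exponential sums and indistinguishable populations}

For $D\ge1$, let $W$ be the Chebyshev polynomial of degree $D$ evaluated at $(a+b-2x)/(b-a)$, and let $\xi_1,\dots,\xi_D\in(a,b)$ be its zeros. We use the following standard facts:
\[
|W|\le1\text{ on }[a,b],\quad |W|\le W(0)\text{ on }[0,b],\quad \tfrac12\rho^D\le W(0)\le\rho^D,\quad |W'(\xi_i)|\ge\frac{2D}{b-a}.
\]
Also, any two of the points $a,\xi_1,\dots,\xi_D,b$ are at distance at least $\gamma=(b-a)/(4D^2)$.

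The first lemma compares exponential and polynomial interpolation. Its bound does not depend on the spacing of the exponents.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $s_1,\dots,s_d\in[0,\sigma]$ be distinct, and let $z_1,\dots,z_d$ be distinct reals. Interpolation at the $z_i$ by combinations of the functions $e^{-s_lx}$ is uniquely solvable. The interpolant with $f(z_1)=1$ and $f(z_2)=\dots=f(z_d)=0$ satisfies, for real $x$,
\[
|f(x)|\le e^{\sigma\max(z_1-x,\,0)}\prod_{i=2}^d\frac{|x-z_i|}{|z_1-z_i|}.
\]
\end{lemma}

\begin{proof}
The Harish-Chandra--Itzykson--Zuber formula \citep{hc,iz} states that
\[
\det\bigl[e^{-s_lz_i}\bigr]=\kappa_d\,I(z)\prod_{l<i}(s_i-s_l)(z_i-z_l),\qquad
I(z)=\int\exp\Bigl(-\sum_{l,i}s_lz_i|u_{li}|^2\Bigr)\,du.
\]
Here $\kappa_d\ne0$ depends only on $d$, and $du$ is the Haar probability measure on $d\times d$ unitary matrices. The determinant is thus nonzero. By Cramer's rule,
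\[
f(x)=\frac{I(x,z_2,\dots,z_d)}{I(z_1,z_2,\dots,z_d)}\prod_{i=2}^d\frac{x-z_i}{z_1-z_i}.
\]
Since $\sum_ls_l|u_{l1}|^2\in[0,\sigma]$, the ratio of integrals is at most $e^{\sigma\max(z_1-x,0)}$.
\end{proof}

\begin{lemma}[Extrapolation weights]\label{lem:weights}
Let $S\subset[0,\sigma]$ have $D+1$ elements. There is $F(x)=\sum_{s\in S}c_se^{-sx}$ with $F(0)=1$, $|F|\le2\rho^{-D}$ on $[a,b]$, and
\[
|c_s|\le\frac{(2D/b)^D\,e^{b\sigma}}{\prod_{s'\in S\setminus\{s\}}|s-s'|}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:interp} with nodes $0,\xi_1,\dots,\xi_D$. It gives $F(0)=1$ and $|F(x)|\le|W(x)|/W(0)$ for $x\ge0$. Hence $|F|\le2\rho^{-D}$ on $[a,b]$ and $|F|\le1$ on $[0,b]$.

Let $h=b/D$, and let $\mathsf E$ be the shift $\mathsf EF(x)=F(x+h)$. Then
\[
\Bigl[\prod_{s'\ne s}(\mathsf E-e^{-s'h})F\Bigr](0)=c_s\prod_{s'\ne s}(e^{-sh}-e^{-s'h}).
\]
The left side involves only values of $F$ on $[0,b]$, so its modulus is at most $2^D$. Each of the $D$ factors in the product on the right has modulus at least $h|s-s'|e^{-\sigma h}$.
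\end{proof}

\begin{lemma}[Sample cumulants]\label{lem:cum}
Let $j\ge1$, $s\in S_j$, $N\le M$ and $\eta,\delta\in(0,1]$. If $k\ge9(16j)^{2j}M^j/(\delta\eta^2)$, then the estimator defined after \eqref{eq:cumulant} satisfies $\P(|\wh\mu(s)-\mu(s)|>\eta)\le\delta$.
\end{lemma}

\begin{proof}
Assume $s\ne0$, and let $\varrho=1/(2m\sqrt M)$. If all $|w_l|\le\varrho$, then $|Y_i(w)-1|\le1/(2\sqrt M)$. Hence $|\E Y_i|\ge1/2$ and $\E|Y_i|^2/|\E Y_i|^2\le1+1/M$. By independence,
\[
\E\bigl|\wh G(w)/G(w)-1\bigr|^2\le\frac{(1+1/M)^N-1}{k}\le\frac2k.
\]
Let $\zeta$ be the average of $|\wh G/G-1|$ over the torus $|w_1|=\dots=|w_m|=\varrho$. Then $\E\zeta^2\le2/k$, so $\zeta\le\sqrt{2/(k\delta)}$ with probability at least $1-\delta$.

On this event, Cauchy's formula gives $|\wh G/G-1|\le2^m\zeta\le1/2$ on the polydisc of radius $\varrho/2$. There $\log(\wh G/G)$ is holomorphic and bounded by $2^{m+1}\zeta$. Its coefficients $[w^B]$ are therefore at most $2^{m+1}\zeta(2/\varrho)^m$ in modulus. Summing over the fewer than $2^m$ sets $B$ gives
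\[
|\wh\mu(s)-\mu(s)|\le2\zeta(16m\sqrt M)^m\le\eta.\qedhere
\]
\end{proof}

The remaining lemmas carry out the lower-bound construction.

\begin{lemma}[Compensating a change of rate]\label{lem:step}
Let $S\subset(0,\sigma]$ have $D$ elements. Let $[y_0,y_1]\subseteq[0,a]$ have length at most
\[
h_0=\frac{b-a}{96D^4\rho^De^{b\sigma}}.
\]
There are smooth functions $x_1,\dots,x_D:[y_0,y_1]\to[a,b]$ with $x_i(y_0)=\xi_i$, $|x_i'|\le6D\rho^De^{b\sigma}$, and
\begin{equation}\label{eq:annihilate}
e^{-sy}+\sum_{i=1}^Dx_i'(y)\,e^{-sx_i(y)}=0\qquad(s\in S).
\end{equation}
In particular, $e^{-sy}+\sum_ie^{-sx_i(y)}$ is constant in $y$ for every $s\in S\cup\{0\}$.
\end{lemma}

\begin{proof}
Consider the box of vectors $x$ with $|x_i-\xi_i|\le\gamma/(4D)$ for all $i$. In this box the $x_i$ are distinct and lie in $[a,b]$. Let $f_i(\cdot\,;x)$ be the interpolant with exponents $S$ that equals $1$ at $x_i$ and $0$ at the other nodes. For $y\in[0,a]$, Lemma~\ref{lem:interp} gives
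\begin{align*}
|f_i(y;x)|&\le e^{b\sigma}\Bigl(\frac{1+1/(4D)}{1-1/(2D)}\Bigr)^{D-1}\prod_{l\ne i}\frac{|y-\xi_l|}{|\xi_i-\xi_l|}\\
&\le\frac{3e^{b\sigma}|W(y)|}{|W'(\xi_i)|\,|y-\xi_i|}\le6D\rho^De^{b\sigma}.
\end{align*}
Solve the smooth system $x_i'=-f_i(y;x)$ from $x(y_0)=\xi$. By this bound the solution stays in the box for a time $h_0$. Interpolation reproduces $e^{-sy}$ for $s\in S$, which is \eqref{eq:annihilate}.
\end{proof}

\begin{lemma}[Remainder]\label{lem:rem}
Let $x_0,\dots,x_D\in[0,b]$, and suppose that $\sum_iv_ie^{-sx_i}=0$ for $D$ distinct values $s\in[0,\sigma]$. Let $\varphi$ be entire, with $|\varphi|\le K$ on the disc $|z|\le R$, where $R\ge2b$. Then
\[
\Bigl|\sum_iv_i\varphi(x_i)\Bigr|\le K\|v\|_1(6e^b\omega)^D,\qquad\text{where }\omega=\frac\sigma D+\frac1R.
\]
\end{lemma}

\begin{proof}
Normalize $K=\|v\|_1=1$. The claim is trivial if $\omega\ge1/2$, so assume $\omega<1/2$. Let $\psi(u)=\sum_iv_ie^{-ux_i}$. The function $\psi(u)/\prod_s(u-s)$ is entire and has modulus at most $e^{bD}(2/D)^D$ on $|u|=D$. By the maximum principle, $|\psi(u)|\le(2e^b\omega)^D$ on $|u|=D/R$. For $m<D$, Cauchy's estimate gives
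\[
\Bigl|\sum_iv_ix_i^m\Bigr|=|\psi^{(m)}(0)|\le m!\,(R/D)^m(2e^b\omega)^D\le R^m(2e^b\omega)^D.
\]
For $m\ge D$, we bound the same sum by $b^m$. The $m$th Taylor coefficient of $\varphi$ has modulus at most $R^{-m}$. Therefore
\[
\Bigl|\sum_iv_i\varphi(x_i)\Bigr|\le D(2e^b\omega)^D+2(b/R)^D\le(D+2)(2e^b\omega)^D\le(6e^b\omega)^D.\qedhere
\]
\end{proof}

Write $H=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance between laws with densities $p$ and $q$. Their $k$-fold products are within $\sqrt k\,H$ in total variation. So if two populations of sizes $M-\Delta$ and $M$ give one-repetition laws at distance $H$, then
\begin{equation}\label{eq:lecam}
9kH^2<1\quad\Longrightarrow\quad\Delta^*(M,k)\ge\Delta/2.
\end{equation}
Indeed, a more accurate estimator would force the total variation distance to be at least $1/3$. For $\Delta=1$ this gives $k^*\ge1/(9H^2)$.

\begin{lemma}[Indistinguishable populations]\label{lem:main}
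There are constants $C_0,C_1$, depending only on $a$ and $b$, with the following property. Let $\Delta,D\ge1$ and $j\ge0$ be integers, let $\sigma>0$ and $R\ge\max(2b,1)$, and put
\[
\omega=\frac\sigma D+\frac1R,\qquad\beta=\frac{16D^{3/2}Re^{3RT}}{b\sqrt M}.
\]
Suppose that
\begin{equation}\label{eq:budget}
C_0\,\Delta\,D^5\rho^De^{b\sigma}\le M\qquad\text{and}\qquad\beta\le\tfrac12.
\end{equation}
Suppose also that either exact times are observed and $j=0$, or a schedule is used for which $S_j\setminus\{0\}$ lies in $(0,\sigma]$ and has at most $D$ elements. Then there are populations of sizes $M-\Delta$ and $M$ whose one-repetition laws satisfy
\[
H\le M(C_1\omega)^D\beta^{\,j+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the populations.} Choose a set $S\subset(0,\sigma]$ of $D$ elements. In the case of a schedule, choose it to contain $S_j\setminus\{0\}$. Let $q=\lceil a/h_0\rceil$. Begin with a list of $M$ units consisting of
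\begin{itemize}
\item $\Delta$ units of rate $0$;
\item $\Delta q$ groups of $D$ units, each group having rates $\xi_1,\dots,\xi_D$;
\item background units of rate $b$, which make up the rest.
\end{itemize}
For $C_0$ large enough, \eqref{eq:budget} ensures that there are at least $M/2$ background units and that $1+6D^2\rho^De^{b\sigma}\le M/\Delta$. Units of rate $0$ never fail, so this list generates the same data as a population of size $M-\Delta$.

Raise the zero rates to $a$, one unit after another, each in $q$ equal steps. During each step, move one previously unused group along the path of Lemma~\ref{lem:step}, and leave it at its final rates. The last list is a population of size $M$.

We bound the Hellinger distance across one step. The data are the superposition of two independent parts. One part comes from the rising unit, the moving group and the background, which together have $n\ge M/2$ units. The other part has the same law at both ends of the step. By data processing we may discard it. Write $x_0=y,x_1,\dots,x_D$ for the moving rates, and use a dot for $d/dy$. The vector $v=(1,\dot x_1,\dots,\dot x_D)$ has $\|v\|_1\le M/\Delta$.

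\emph{Step 2: the likelihood.} The outcome of a unit is its failure time or inspection interval, or a symbol $\infty$ if no failure is recorded. Let $P_\lambda$ be the law of the outcome at rate $\lambda$, and write $dP_\lambda/dP_b=1+g_\lambda$. At an exact time $t$ this ratio is $(\lambda/b)e^{(b-\lambda)t}$. At an inspection interval it is an average of that expression over $t$, with weights not depending on $\lambda$. At $\infty$ it is $e^{(b-\lambda)t}$, with $t=T$ or $t=t_J$. It follows that $g_\lambda(z)$ is entire in $\lambda$ for each outcome $z$, and that
\begin{equation}\label{eq:ratio}
1+g_\lambda\ge\lambda/b\quad(0\le\lambda\le b),\qquad |g_\lambda|\le K:=\frac{4R}{b}e^{3RT}\quad(\lambda\in\mathbb C,\ |\lambda|\le2R).
\end{equation}

The data from the $n$ units are a function of their outcomes $z_1,\dots,z_n$ listed in uniformly random order. By data processing again, it suffices to compare the laws of this list. Since $g_b=0$, its density with respect to $P_b^{\otimes n}$ is
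\[
\Phi_y(z)=\frac1{n!}\sum_\pi\prod_{i=0}^D\bigl(1+g_{x_i}(z_{\pi(i+1)})\bigr),
\]
where $\pi$ runs over permutations of $\{1,\dots,n\}$. By \eqref{eq:ratio},
\begin{equation}\label{eq:floor}
\Phi_y\ge(y/b)(a/b)^D.
\end{equation}

Multiply symmetric kernels by taking the symmetrized tensor product. This product is commutative and associative, and the supremum norm is submultiplicative for it. Let $e_l$ be the $l$th elementary symmetric polynomial in $g_{x_0},\dots,g_{x_D}$, and let $p_m$ be their $m$th power sum, so that
\[
p_m(z_1,\dots,z_m)=\sum_{i=0}^Dg_{x_i}(z_1)\cdots g_{x_i}(z_m).
\]
Expanding the product in $\Phi_y$ gives $\Phi_y=1+\sum_{l=1}^{D+1}\mathcal U_n[e_l]$, where $\mathcal U_n[e]$ is the average of the kernel $e$ over all $l$-subsets of the $n$ outcomes. Each $g_\lambda$ has $P_b$-mean zero, so $\dot e_l$ has mean zero in each argument. The terms for different subsets are then orthogonal in $L^2(P_b^{\otimes n})$, and
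\begin{equation}\label{eq:ustat}
\|\mathcal U_n[\dot e_l]\|_2\le\binom nl^{-1/2}\|\dot e_l\|_\infty\le(l/n)^{l/2}\|\dot e_l\|_\infty.
\end{equation}

\emph{Step 3: low orders vanish, and high orders are small.} For a schedule, $g_\lambda(z)$ is a linear combination of $1,e^{-\lambda t_1},\dots,e^{-\lambda t_J}$. A product of $m\le j$ such functions is a combination of the $e^{-s\lambda}$ with $s\in S_j$. Lemma~\ref{lem:step} therefore gives $\dot p_m=0$ for $1\le m\le j$. For exact times this statement is vacuous.

For any $m$, the function $\varphi(\lambda)=\frac{d}{d\lambda}[g_\lambda(z_1)\cdots g_\lambda(z_m)]$ is bounded by $K^m$ on $|\lambda|\le R$, by \eqref{eq:ratio} and Cauchy's estimate. By \eqref{eq:annihilate} and Lemma~\ref{lem:rem},
\[
\|\dot p_m\|_\infty\le\theta K^m,\qquad\text{where }\theta=(M/\Delta)(6e^b\omega)^D.
\]
Differentiating the formal identity $\sum_le_lX^l=\exp\bigl(\sum_m(-1)^{m-1}p_mX^m/m\bigr)$ yields
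\[
\dot e_l=\sum_{m=1}^l\frac{(-1)^{m-1}}{m}\,e_{l-m}\,\dot p_m.
\]
Thus $\dot e_l=0$ for $l\le j$. Since $\|e_{l-m}\|_\infty\le((D+1)K)^{l-m}$ and $\sum_{m\ge1}(D+1)^{-m}\le1$, we also have $\|\dot e_l\|_\infty\le\theta((D+1)K)^l$ for every $l$. Now use \eqref{eq:ustat}, with $l\le D+1\le2D$ and $n\ge M/2$:
\[
\|\dot\Phi_y\|_2\le\theta\sum_{l>j}\Bigl(\frac{4D^{3/2}K}{\sqrt M}\Bigr)^l=\theta\sum_{l>j}\beta^l\le2\theta\beta^{\,j+1}.
\]

\emph{Step 4: summing over steps.} By \eqref{eq:floor} and Minkowski's inequality, the Hellinger distance across the step $[y_0,y_1]$ is at most
\[
\int_{y_0}^{y_1}\Bigl\|\frac{\dot\Phi_y}{2\sqrt{\Phi_y}}\Bigr\|_2dy\le\theta\beta^{\,j+1}(b/a)^{D/2}\int_{y_0}^{y_1}\sqrt{b/y}\,dy.
\]
The steps cover $[0,a]$ once for each of the $\Delta$ rising units. The triangle inequality gives $H\le2\sqrt{ab}\,\Delta\theta\beta^{\,j+1}(b/a)^{D/2}$, which has the stated form.
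\end{proof}

\section{Proof of theorems}

Let $D_0=\lceil\log(8M)/\log\rho\rceil=L+O(1)$. When Lemma~\ref{lem:weights} is used with $D=D_0$, the term $\sum_iF(\lambda_i)$ in \eqref{eq:extrap} has modulus at most $1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} Let $S=\{mT/D:0\le m\le D\}$. For $s=mT/D$,
\[
\prod_{s'\ne s}|s-s'|=(T/D)^D\,m!\,(D-m)!\ge\Bigl(\frac{T}{2e}\Bigr)^D.
\]
So the weights of Lemma~\ref{lem:weights} satisfy
\begin{equation}\label{eq:grid}
|c_s|\le\Bigl(\frac{4eD}{bT}\Bigr)^De^{bT}.
\end{equation}
Take $D=D_0$. For each nonzero $s\in S$, let $\wh\mu(s)$ be the mean of $Z(s)$ over its own batch of $\lceil20M\sum_sc_s^2\rceil$ repetitions. Since $\operatorname{Var}Z(s)\le M/4$, the sum in \eqref{eq:est} has variance at most $1/80$. It is within $1/5$ of its mean with probability at least $2/3$, and in that case it rounds to $N$. By \eqref{eq:grid}, the logarithm of the total number of repetitions is at most $2L\log(\log M/T)+O(\log M)$.

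\emph{Lower bound.} Let $R=\log M/(12T)$. If $R<\max(2b,1)$, then $\log M/T$ is bounded and there is nothing to prove. Otherwise apply Lemma~\ref{lem:main} with $\Delta=1$, $j=0$, $\sigma=1$ and $D=\lfloor L-C\log L\rfloor$. For $C$ large, the first condition in \eqref{eq:budget} holds. The second holds for large $M$ because $\beta\le M^{-1/4+o(1)}$. Moreover, $\omega=O(T/\log M)$. By \eqref{eq:lecam},
\[
\log k^*\ge2D\log(\log M/T)-O(\log M).
\]
Replacing $D$ by $L$ changes the right side by $O((\log\log M)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Fix $\varepsilon\in(0,1)$ and put $D_*=\log(kM)/(2\log\log M)$. Uniformly in $k$, we have $D_*=o(\log M)$ and $\log D_*\sim\log\log M$.

For the upper bound on $\Delta^*$, use the grid above with $D=\lfloor(1-\varepsilon)D_*\rfloor$, and estimate each $\mu(s)$ from all $k$ repetitions. The sum in \eqref{eq:est} has bias at most $2M\rho^{-D}$. By \eqref{eq:grid}, its standard deviation is at most
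\[
(CD)^D\sqrt{M/k}=M(kM)^{-\varepsilon/2+o(1)}=o(M\rho^{-D}).
\]
Hence $\Delta^*\le3M\rho^{-D}$ for large $M$.

For the lower bound, apply Lemma~\ref{lem:main} with $D=\lceil(1+\varepsilon)D_*\rceil$, $j=0$, $\sigma=1$, $R=D$, and the largest $\Delta$ allowed by \eqref{eq:budget}. Then $\Delta=M\rho^{-(1+o(1))D}$, $\omega=2/D$ and $\beta=M^{-1/2+o(1)}$. Therefore
\[
kH^2\le kM^{1+o(1)}D^{-2D}=(kM)^{-\varepsilon+o(1)}\to0,
\]
and \eqref{eq:lecam} gives $\Delta^*\ge\Delta/2$. Let $\varepsilon\to0$.
\end{proof}

The two theorems on schedules follow from a pair of bounds that hold uniformly over all schedules in $(0,T]$.

\emph{A general upper bound.} Suppose that $1\le j\le D_0$ and that $S\subseteq S_j$ has $D_0+1$ elements. Put
\[
\Gamma(S)=\max_{s\in S}\sum_{s'\in S\setminus\{s\}}\log^+\frac1{|s-s'|},
\]
where $\log^+=\max(\log,0)$. Lemma~\ref{lem:weights}, with $\sigma=jT$, gives weights with $0\le\log\sum_s|c_s|\le L\log L+\Gamma(S)+O(L)$. Apply Lemma~\ref{lem:cum} to each $s\in S$, with $\eta=1/(5\sum_s|c_s|)$ and $\delta=1/(3|S|)$. With probability at least $2/3$, the sum in \eqref{eq:est} is then within $1/4+1/5$ of $N$. Hence
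\begin{equation}\label{eq:upper}
\log k^*\le j\log M+2L\log L+2\Gamma(S)+O(L+j\log L).
\end{equation}

\emph{A general lower bound.} Fix $\varepsilon\in(0,1)$, and suppose that $0\le j\le L^{2/3}$ and $|S_j|\le(1-\varepsilon)L$. Apply Lemma~\ref{lem:main} with
\[
\Delta=1,\qquad D=\lfloor(1-\varepsilon)L\rfloor,\qquad\sigma=(j+1)T,\qquad R=L/\log L.
\]
Here $D^5\rho^De^{b\sigma}\le M^{1-\varepsilon+o(1)}$ and $\beta=M^{-1/2+o(1)}$, so \eqref{eq:budget} holds for large $M$. Also $\omega\le C(j+\log L)/L$. By \eqref{eq:lecam},
\[
\log k^*\ge(1-o(1))(j+1)\log M+2D\log L-O\bigl(L\log(j+\log L)\bigr).
\]
The last term is $o(L(j+\log L))$, uniformly in $j$. Hence
\begin{equation}\label{eq:lower}
\log k^*\ge(1-o(1))\bigl[(j+1)\log M+2(1-\varepsilon)L\log L\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) We use Khovanskii's theorem \citep{khovanskii}: if a finite set $\mathcal A\subset\mathbb Z^r$ contains $0$ and generates $\mathbb Z^r$, then its $j$-fold sumset has $(1+o(1))\operatorname{vol}(\operatorname{conv}\mathcal A)\,j^r$ elements as $j\to\infty$. It gives $|S_j|\sim Vj^r$.

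The largest $j$ with $|S_j|\le(1-\varepsilon)L$ is asymptotic to $((1-\varepsilon)L/V)^{1/r}$. Since $r\ge2$, it is at most $L^{2/3}$ for large $M$. Applying \eqref{eq:lower} and letting $\varepsilon\to0$ proves the lower bound.

For the upper bound, take the least $j$ with $|S_j|\ge D_0+1$, so that $j\sim(L/V)^{1/r}$. If the schedule is separated, every $S\subseteq S_j$ of size $D_0+1$ has $\Gamma(S)=o(jL)$. Also $L\log L=o(jL)$. Thus \eqref{eq:upper} gives $\log k^*\le(1+o(1))j\log M$.

(b) Now $V$ is a positive integer and $|S_j|\le jV+1$. Apply Lemma~\ref{lem:main} with $\Delta=1$, $j=\lfloor c\log M\rfloor$, $D=jV$, $\sigma=jT$ and $R=\max(2b,1)$. For a small constant $c>0$, condition \eqref{eq:budget} holds for large $M$. Since $\omega$ is constant and $\beta=M^{-1/2+o(1)}$,
\begin{equation}\label{eq:rankone}
H^2\le\exp\bigl(-(c-o(1))(\log M)^2\bigr).
\end{equation}
This proves the lower bound. For the upper bound, use \eqref{eq:upper} with $j=D_0$ and $S=\{0,t_1,\dots,D_0t_1\}$, for which $\Gamma(S)=O(L)$.

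(c) Work in the open set of schedules $0<t_1<\dots<t_J<T$. Let $\mathcal O_M$ consist of those schedules for which some two populations, of sizes $M-1$ and $M$, satisfy
\[
9H^2<\exp\bigl(-(\log M)^2/\log\log M\bigr).
\]
For fixed populations the law of the counts is continuous in the schedule, so $\mathcal O_M$ is open. By \eqref{eq:rankone}, each schedule of rank one lies in $\mathcal O_M$ for all large $M$, and these schedules are dense. Hence $\bigcap_{M_0}\bigcup_{M\ge M_0}\mathcal O_M$ is a dense $G_\delta$ set. The rationally independent schedules also form a dense $G_\delta$ set. The two sets meet by Baire's theorem, and \eqref{eq:lecam} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
The identity $\binom{j+J}{J}=\prod_{i=1}^J(1+j/i)$ shows that $\binom{j+J}{J}/(1+j)$ is nondecreasing in $j$, and that $\binom{j+J}{J}\ge(j+1)^2/2$ for $J\ge2$. Consequently, for $x\ge1$ and $\alpha\ge1$,
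\begin{equation}\label{eq:regular}
j_J(x)\le\sqrt{2x},\qquad j_J(\alpha x)\le\alpha\,(j_J(x)+1).
\end{equation}
Fix $\varepsilon\in(0,1/2)$.

\emph{Lower bound.} Put $j=j_J((1-\varepsilon)L)-1$. Every schedule of $J$ times has $|S_j|\le\binom{j+J}{J}<(1-\varepsilon)L$. By \eqref{eq:regular}, $j\le L^{2/3}$ for large $M$, and $j+1\ge(1-\varepsilon)j_J(L)-1$. Hence \eqref{eq:lower} gives
\[
\log k_J^*\ge(1-\varepsilon-o(1))\bigl[j_J(L)\log M+2L\log L\bigr].
\]

\emph{Upper bound.} Let $n=\lceil(1+\varepsilon)(D_0+1)\rceil$ and $j=j_J(n)$. Choose $n$ distinct vectors $\nu\in\mathbb Z_{\ge0}^J$ with coordinate sum at most $j$. Draw $J$ inspection times independently and uniformly from $(0,T)$, and put $s_\nu=\sum_l\nu_lt_l\in S_j$. For $\nu\ne\nu'$, the difference $s_\nu-s_{\nu'}$ has density at most $1/T$, so
\[
\E\log^+\frac1{|s_\nu-s_{\nu'}|}\le\frac2T.
\]
For some schedule, therefore, these logarithms sum to at most $2n^2/T$ over all ordered pairs $\nu\ne\nu'$. In particular the $s_\nu$ are distinct. Discard the $n-D_0-1\ge\varepsilon(D_0+1)$ vectors $\nu$ whose sums over $\nu'$ are largest. The remaining values $s_\nu$ form a set $S$ of size $D_0+1$ with
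\[
\Gamma(S)\le\frac{2n^2}{T\varepsilon(D_0+1)}=O(L/\varepsilon).
\]
For large $M$ we have $n\le(1+2\varepsilon)L$. So \eqref{eq:regular} gives $j\le(1+2\varepsilon)(j_J(L)+1)$, and also $j\le D_0$. Now \eqref{eq:upper} yields
\[
\log k_J^*\le(1+2\varepsilon+o(1))\bigl[j_J(L)\log M+2L\log L\bigr].
\]
Letting $\varepsilon\to0$ proves the formula, since $\log L\sim\log\log M$.

\emph{Consequences.} By the formula and Theorem~\ref{thm:exact}, the best schedule matches exact times to first order precisely when $j_J(L)=o(\log L)$. For $j\ge1$,
\[
(J/j)^j\le\binom{j+J}{J}\le\bigl(e(1+J/j)\bigr)^j.
\]
Take $j=\lfloor c\log L\rfloor$. If $J/\log L\to\infty$, the left side eventually exceeds $L$, for every $c>0$. If $J=O(\log L)$ along a subsequence, the right side is eventually below $L$ there, for small enough $c$. This proves the stated equivalence.

Finally, the equally spaced schedule has $|S_j|=jJ+1$. If $J=O(L/\log L)$ along a subsequence, then $|S_j|\le L/2$ for $j=\lfloor c\log L\rfloor$ and some $c>0$. Applying \eqref{eq:lower} and letting $\varepsilon\to0$ gives
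\[
\log k^*\ge\bigl(c+2/\log\rho-o(1)\bigr)\log M\log\log M
\]
along that subsequence, which exceeds the value for exact times by a constant factor.
\end{proof}

\end{document}
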